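# Learning Optimal State Values Without an Action-Value Table: A Nearly Tight Memory–Sample Trade-Off for I.I.D. Off-Policy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of state values suffices to evaluate the behavior policy, yet the usual model-free methods for off-policy control store a value for every state-action pair. We determine, up to logarithmic factors, what it costs to store less. Consider a tabular MDP with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)\ge2$. A learner with $M$ bits of memory makes one pass over i.i.d. transitions from an unknown distribution, which covers an optimal policy with concentrability $C\ge 4$. Suppose that $M$ is at least $S$ times a polylogarithmic factor and that $\varepsilon\le\min\{1,cH/\log(SA)\}$ for a small constant $c$. We prove that

$$\widetilde\Theta\!\left(\frac{SCH^3}{\varepsilon^2}\left(1+\frac{\min\{SA,\;SCH\}}{M}\right)\right)$$

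transitions are necessary and sufficient to learn the optimal state values, or an optimal policy, to accuracy $\varepsilon$ under the start distribution. Optimal state values can therefore be learned off-policy with memory and sample size that depend only polylogarithmically on $A$. The price of keeping only $\widetilde O(S)$ bits is a factor of $\min\{A,CH\}$ in samples.

## Contribution(s)

1. We introduce Pooled QV-learning, which attains the rate above for $\varepsilon\le1$ and every memory size $M\ge S\cdot\mathrm{polylog}$. It does not need to know the data distribution, the start distribution or $C$.

   **Context:** Li et al. (2024) attain $\widetilde O(SCH^3/\varepsilon^2)$ by storing an empirical model. Yan et al. (2023) attain it with a full action-value table when $\varepsilon\lesssim1/H$. They also treat Markovian data, which we do not. Our logarithmic factors are large, and we make no claim about practical performance.

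2. We prove a matching lower bound for every $M$-bit learner when $C\ge4$ and $\varepsilon\lesssim H/\log(SA)$.

   **Context:** Daley et al. (2025) gave experimental evidence that the benefit of QV-learning disappears in off-policy control. Our bound concerns all algorithms with a given amount of memory. Its proof adapts the hide-and-seek argument of Shamir (2014).

## 1 Introduction

Model-free reinforcement learning (RL) compresses experience into value functions. For on-policy prediction, one number per state is enough: temporal-difference (TD) learning estimates the behavior policy's state values without looking at which actions were taken. For off-policy control, the standard approach stores one number per state-action pair, because the optimality equation takes a maximum of expectations and each expectation needs its own average.

QV-learning (Wiering, 2005) transfers the advantages of state values to action values by bootstrapping the latter from the former. Daley et al. (2025) showed experimentally that it scales well with the number of actions in on-policy prediction. They also identified what is missing for off-policy control: a model-free way to estimate the optimal state values $v_*$ directly from samples. Their bias-corrected method, BC-QVMAX, obtains $v_*$ by maximizing over a full action-value table, and it behaves like a delayed version of Q-learning.

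This leaves open whether $v_*$ can be learned directly, and at what cost. Since an action-value table can be disguised in many ways, we interpret "directly" as a restriction on memory. Strehl et al. (2006) defined "model-free" in the same manner. A direct learner may keep about as much information as a state-value table.

Earlier sample-complexity results do not cover such learners. With off-policy data of single-policy concentrability $C$ (Rashidinejad et al., 2021), the minimax rate is $\widetilde\Theta(SCH^3/\varepsilon^2)$. The methods known to attain it store a model (Li et al., 2024) or all action values (Yan et al., 2023). Work on memory-efficient planning with a generative model (Sidford et al., 2018; Jin et al., 2024; arXiv:2612.20059) lets the learner choose what to sample, and uses $\widetilde O(SA)$ memory.

We find the trade-off for i.i.d. data and small $\varepsilon$, up to logarithmic factors, at every memory size from $S\cdot\mathrm{polylog}$ upward. A direct learner exists, and it needs $\widetilde O(SC^2H^4/\varepsilon^2)$ samples with only polylogarithmic dependence on the number of actions. The minimax rate, however, requires memory of order $\min\{SA,SCH\}$. When $CH\ge A$, this is essentially the whole action-value table. When $C$ is constant and $A\ge H$, it is still $H$ times the size of a state-value table.

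## 2 Background

We consider a finite Markov decision process (MDP) with $S$ states, $A$ actions, random rewards in $[0,1]$, and discount factor $\gamma\in[1/2,1)$. Let $N=SA$ and $H=1/(1-\gamma)$. For a pair $i=(s,a)$, the expectation over its reward $R$ and next state $s'$ is written $\mathbb E_i$. For any table $V\in[0,H]^S$, define

$$q_V(i)=\mathbb E_i[R+\gamma V(s')],\qquad X_V=R+\gamma V(s')-V(s),\qquad \mathrm{Adv}_V(i)=\mathbb E_iX_V .$$

Here $X_V$ is the TD error, $|X_V|\le H$, and $\mathrm{Adv}_V$ is affine in $V$. We write $v_\pi$ for the value function of a policy $\pi$, and $\pi_*$ for a deterministic optimal policy. Inequalities between tables are entrywise.

### 2.1 BC-QVMAX

The control method of Daley et al. (2025) is a stochastic approximation of the updates

$$Q(s,a)\leftarrow q_V(s,a),\qquad V(s)\leftarrow\max_aQ(s,a).\tag{1}$$

The first update reads only $V$. An action value can therefore be discarded and later rebuilt from new samples. Our algorithm relies on this property.

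### 2.2 Off-Policy Learning with Bounded Memory

The learner reads $T$ independent transitions $(s,a,R,s')$, with $(s,a)$ drawn from an unknown distribution $\mu$. An *$M$-bit learner* carries at most $M$ bits from one transition to the next, and computes its output from its final memory. Computation and randomization are unrestricted.

Fix a start distribution $\nu$. The error of a policy $\pi$ is $\sum_s\nu(s)(v_*(s)-v_\pi(s))$, and the error of a table $V$ is $\sum_s\nu(s)|v_*(s)-V(s)|$.

Let $P$ be the state-transition matrix of $\pi_*$, let $d_\nu=(1-\gamma)\nu^\top(I-\gamma P)^{-1}$, and let $\mu_s=\mu(s,\pi_*(s))$. With the convention $0/0=0$, define

$$C_\nu=\max_s\frac{d_\nu(s)}{\mu_s},\qquad K_\nu=\sum_s\frac{d_\nu(s)}{\mu_s}.$$

The first quantity is the single-policy concentrability, and $1\le K_\nu\le SC_\nu$. Suboptimal actions need not be covered. Tildes in asymptotic notation hide polylogarithmic factors in the problem parameters.

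## 3 Pooled QV-learning

We apply (1) only to small *pools* of pairs. This raises three difficulties.

First, the learner must find the pairs that matter without remembering anything about the others. It does so by testing pairs against stored state-value tables. Each table under which a pair has a clearly positive advantage doubles that pair's chance of being pooled. This is Clarkson's (1995) reweighting scheme, with weights stored implicitly as in Assadi (2024). In our setting the tests are noisy and their precision varies from pair to pair.

Second, pooled action values must follow a changing $V$. We let $V$ increase through lower confidence bounds (Sidford et al., 2018) and estimate its increments (Jin et al., 2024). The increments are grouped into dyadic blocks, as in binary-tree counters (Dwork et al., 2010) and multilevel Monte Carlo (Giles, 2008).

Third, precise tests are expensive. We therefore nest the pools across time scales, rebuilding some rarely with precise tests and others often with crude tests. Related hierarchies appear in memory-bounded online learning (Peng and Zhang, 2023).

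### 3.1 The Algorithm

**Parameters.** Given $T$, $M$ and a failure probability $\delta$, let $\lambda$ be the least power of two with $\lambda\ge3\log_2(4NHT/\delta)$, and let $\rho=16\lambda^4$. If $T<15\lambda^3\rho$, output $V=0$ and any policy.

Otherwise, let $L=\rho^J$ be the largest power of $\rho$ with $15\lambda^3L\le T$. Let $m=\lfloor M/(c_0\lambda^5)\rfloor$ for a sufficiently large absolute constant $c_0$. Set

$$c_1=600,\qquad c_2=20c_1+10,\qquad c_3=12(c_2+10).$$

Each observed reward is replaced by a Bernoulli variable with that mean, which changes no value function. We write $\langle x\rangle$ for $\max\{x,0\}$ rounded down to a multiple of $H/L$.

**Windows.** A *window of length $\ell$* consists of the next $\mathrm{Poisson}(\ell)$ transitions. Define

$$\mathrm{rad}(w,n)=\sqrt{\lambda w/n}+\lambda H/n,\qquad \mathrm{rad}(w,0)=\infty .$$

Suppose that pair $i$ occurs $\hat n$ times in a window. Given two functions $X,W$ of a transition, let $\bar X,\bar W$ be their means over these occurrences, and let $\hat r=\mathrm{rad}(\bar W,\hat n)$. This *estimate* is *available* if $\hat n\ge2\lambda$. Taking $W=X^2$, define $\mathrm{LCB}(X)=\bar X-10\hat r$ if the estimate is available, and $\mathrm{LCB}(X)=-\infty$ otherwise.

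**Intervals.** The algorithm starts from $V=0$ and runs $\lambda$ epochs, carrying $V$ and a policy $\pi$ from each epoch to the next. An epoch has steps $t=0,\dots,L-1$, and $V_t$ is the table before step $t$.

For $0\le j\le J$, a *level-$j$ interval* is a set of steps $[k\rho^j,(k+1)\rho^j)$. Each interval of positive level has $\rho$ children. The *record* of an interval $I$ is the triple $(V_I^-,\bar V_I,V_I^+)$: the table at its start, the average of $V_t$ over $t\in I$, and the table after its last step. A record determines

$$y_I=V_I^+-V_I^-,\qquad X_I=X_{\bar V_I},\qquad W_I=X_I^2+H\big(y_I(s)+y_I(s')\big).$$

The record of a child is kept until its parent ends. Each interval $I$ of level below $J$ has its own pool, which is discarded when $I$ ends. Below, $\ell=|I|$.

**Selecting the pool.** At the start of $I$, perform a *scan* consisting of the following batches.

- For each $B\in\{1,2,4,\dots,\ell\}$, run $B$ batches. Each admits the pairs that occur in an *admission window* of length $\min\{m,\ell/B\}$, and then reads a *test window* of length $\ell/B$.
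- Partition all pairs into $\lceil N/m\rceil$ fixed groups of size at most $m$. For each group, run a batch that admits the group and reads a test window of length $\ell/\lceil N/m\rceil$.

In each batch, every admitted pair is tested against every earlier sibling $I'$ of $I$. The pair receives a *flag* if its estimate for $(X_{I'},W_{I'})$ from the test window is available and $\bar X>c_2\lambda\hat r$. A pair with $f$ flags in the batch joins the pool with probability $\min\{1,2^{f-\lambda}\}$, using an independent coin. The batch's counters are then erased.

**Tracking action values.** After the scan, read a window of length $\ell$. For each pooled pair $i=(s,a)$, store the *base term*

$$\big\langle V_I^-(s)+\mathrm{LCB}(X_{V_I^-})\big\rangle .$$

A *block* is a set of steps $[k2^l,(k+1)2^l)$ properly contained in $I$. Whenever a block ends, let $y$ be the increase of $V$ over that block. Read a window of length $2^l$, and for each pooled pair store the *increment term* $\langle\mathrm{LCB}(\gamma y(s'))\rangle$. Only the latest increment term of each length is kept.

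At a step $t\in I$, binary expansion partitions the elapsed part of $I$ into blocks of distinct lengths. Each is the latest completed block of its length. Let $Q_t(i)$ be the base term plus the increment terms of these blocks.

**Updating state values.** At step $t$, set

$$V_{t+1}(s)=\max\Big\{V_t(s),\ \min\big\{H,\ \max Q_t(s,a)\big\}\Big\}.\tag{2}$$

The inner maximum ranges over the entries for state $s$ in all current pools, and is zero if there are none. If $V(s)$ increases, set $\pi(s)$ to a maximizing action. After the last epoch, output $V$ and $\pi$. The algorithm halts with an arbitrary output if it would exceed $M$ bits or $T$ transitions.

### 3.2 Sample Complexity

**Theorem 1 (Upper bound).** *There is an absolute constant $c$ with the following property. Let $\gamma\in[1/2,1)$, $\delta\in(0,1)$, $\Lambda=\log_2(4NHT/\delta)$ and $M\ge cS\Lambda^8$. Pooled QV-learning is an $M$-bit learner that reads at most $T$ i.i.d. transitions. With probability at least $1-\delta$, its output satisfies $V\le v_\pi\le v_*$ and, simultaneously for all $\nu$ with $K_\nu<\infty$,*

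$$\sum_s\nu(s)\big(v_*(s)-V(s)\big)\le c\Lambda^{24}\big(\sqrt{\xi_\nu}+\xi_\nu\big),\qquad \xi_\nu=\frac{K_\nu H^3}{T}\left(1+\frac{\min\{N,K_\nu H\}}{M}\right).$$

*Proof.* See Appendix A.1. ∎

Because $V\le v_\pi\le v_*$, the theorem bounds the errors of both outputs. It also gives maximum-norm guarantees under uniform coverage: if $\mu$ is uniform, then $K_\nu=N$ for every $\nu$.

The following informal calculation explains the extra factor of $H$. There can be $1/p$ pairs of frequency $p$, and the learner can watch about $M$ of them at once. Each therefore contributes about $TMp^2$ usable samples, which leaves an error of $H/(p\sqrt{TM})$ per visit. The optimal policy makes up to $CHp$ discounted visits to such a pair. The frequency cancels, and each state contributes an error of $CH^2/\sqrt{TM}$.

## 4 The Cost of Discarding Action Values

We next show that no other use of memory does better.

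**Theorem 2 (Lower bound).** *Let $S\ge3$, $A\ge2$, $\gamma\in[1/2,1)$, $C\ge4$, $M\ge1$ and $0<\varepsilon\le H/(1200\log_2N)$. Suppose that an $M$-bit learner reads $T$ i.i.d. transitions and, on every instance with $C_\nu\le C$, returns a policy of error at most $\varepsilon$ with probability at least $9/10$. Then, for an absolute constant $c>0$,*

$$T\ge c\,\frac{SCH^3}{\varepsilon^2}\left(1+\frac{\min\{SA,SCH\}}{M}\right).$$

*The same bound holds if the learner must instead return a state-value table of error at most $\varepsilon$. Both bounds hold even if $\mu$ and $\nu$ are known.*

*Proof.* See Appendix A.2. ∎

Combining the two theorems with $K_\nu\le SC_\nu$ gives the trade-off.

**Corollary 1.** *Under the conditions of Theorem 2, suppose also that $\varepsilon\le1$ and $M\ge c'S\log^8(NHC/\varepsilon)$ for a sufficiently large absolute constant $c'$. For either task, the optimal sample size of an $M$-bit learner is*

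$$\widetilde\Theta\!\left(\frac{SCH^3}{\varepsilon^2}\left(1+\frac{\min\{SA,SCH\}}{M}\right)\right).$$

Table 1 shows the two ends of this curve. When $A\le CH$, shrinking the action-value table by some factor costs the same factor in samples. When $A>CH$, all but $\widetilde O(SCH)$ bits of the table can be dropped at only a polylogarithmic cost.

**Table 1:** Consequences of Corollary 1, up to logarithmic factors.

| Regime | Samples with $\widetilde\Theta(S)$ memory | Memory needed for the minimax rate |
|---|---|---|
| $A\le CH$ | $SACH^3/\varepsilon^2$ | $SA$ |
| $A> CH$ | $SC^2H^4/\varepsilon^2$ | $SCH$ |

## 5 Conclusion

Optimal state values can be learned from i.i.d. off-policy data without an action-value table. In the range of Corollary 1, doing so costs a factor of $\min\{A,CH\}$ in samples, up to logarithms, and additional memory reduces this cost proportionally. The results are worst-case, so they do not rule out gains from value sharing on structured problems. We have not determined the trade-off for Markovian data, for $\varepsilon>1$, or for memory below $S\cdot\mathrm{polylog}$. It also remains open whether a simple incremental TD update can attain it.

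# Supplementary Materials

## A Proofs

We use the following standard facts (see Boucheron et al., 2013).

- **Bernstein's inequality.** Suppose that $k$ i.i.d. variables have variance at most $\sigma^2$ and lie within $b$ of their mean. With probability at least $1-2e^{-\lambda}$, their average is within $\sqrt{2\sigma^2\lambda/k}+2b\lambda/(3k)$ of the mean.
- **Bounded differences.** Suppose that changing one of $k$ independent inputs changes $F$ by at most $b$. Then $\mathbb Ee^{x(F-\mathbb EF)}\le e^{kb^2x^2/8}$ for all real $x$.
- **Counts.** If $Z$ is Poisson or a sum of independent Bernoulli variables, with mean $n$, then $\Pr(Z\ge2n+\lambda)\le e^{-\lambda}$ and $\Pr(Z\le n/2-\lambda)\le e^{-\lambda}$. Both follow from Markov's inequality applied to $e^{\pm Z}$.

We also use Poisson splitting. In a window of length $\ell$, the data of distinct pairs are independent, and pair $i$ occurs $\mathrm{Poisson}(\ell\mu(i))$ times.

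### A.1 Proof of Theorem 1

If $T<15\lambda^3\rho$, the claimed bound exceeds $H$ for large $c$, and there is nothing to prove. Otherwise, we analyze the algorithm without its halting rule and show that, with high probability, the rule is never triggered. By (2), the tables are always nondecreasing, and their entries are multiples of $H/L$ in $[0,H]$. Note that $J\le\log_2L\le\lambda$.

#### Estimates and flags

**Lemma 1.** *Let $X,W$ be fixed before a window of length $\ell$, with $|X|\le H$ and $X^2\le W\le3H^2$. Put $n=\ell\mu(i)$ and $w=\mathbb E_iW$. With probability at least $1-6e^{-\lambda}$, the estimate for pair $i$ is* accurate *in the following sense. If it is unavailable, then $\mathrm{rad}(w,n)\ge H/6$. If it is available, then*

$$|\bar X-\mathbb E_iX|\le10\hat r,\qquad \tfrac1{20}\,\mathrm{rad}(w,n)\le\hat r\le12\,\mathrm{rad}(w,n).$$

*Proof.* Except with probability $2e^{-\lambda}$, we have $n/2-\lambda<\hat n<2n+\lambda$. If $\hat n<2\lambda$, this gives $n<6\lambda$ and the first claim. Otherwise it gives $n/3\le\hat n\le4n$.

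In the latter case, condition on $\hat n$ and apply Bernstein's inequality twice, using $\operatorname{Var}X\le w$ and $\operatorname{Var}W\le3H^2w$. Except with probability $4e^{-\lambda}$,

$$|\bar X-\mathbb E_iX|\le2\,\mathrm{rad}(w,\hat n),\qquad|\bar W-w|\le w/2+5H^2\lambda/\hat n .$$

The second inequality implies $\mathrm{rad}(w,\hat n)\le5\hat r$ and $\hat r\le4\,\mathrm{rad}(w,\hat n)$. Combining these with $n/3\le\hat n\le4n$ completes the proof. ∎

Write $w_I(i)=\mathbb E_iW_I$. For an interval $I$ of length $\ell$, call $i$ a *violator* of its record if

$$\mathrm{Adv}_{\bar V_I}(i)>c_1\lambda\,\mathrm{rad}\big(w_I(i),\ell\mu(i)\big).$$

Given the MDP, $\mu$ and $\ell$, the set of violators depends only on the record. An accurate estimate for $(X_I,W_I)$ from a test window of length $\ell'\le\ell$ has two properties.

**(F1)** It flags only violators. Indeed, a flag implies

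$$\mathbb E_iX_I>(c_2\lambda-10)\hat r\ge20c_1\lambda\hat r\ge c_1\lambda\,\mathrm{rad}(w_I(i),\ell\mu(i)).$$

**(F2)** It flags $i$ whenever $\mathrm{Adv}_{\bar V_I}(i)>c_3\lambda\,\mathrm{rad}(w_I(i),\ell'\mu(i))$. In that case the radius is below $H/6$, so the estimate is available. Moreover, $\bar X>(c_2+10)\lambda\hat r-10\hat r\ge c_2\lambda\hat r$.

#### The good event

Define the *effective frequency*

$$\tilde\mu(i)=\mu(i)\min\Big\{1,\ \frac m{2\lambda}\max\{\mu(i),1/N\}\Big\}.$$

Condition on the history before a scan. For each pair $i$ and batch $b$, consider the event that $b$ admits $i$ and selects it for the pool. These events are independent by Poisson splitting. For a set $\mathcal U$ of pairs, let $\omega(\mathcal U)$ be the sum of their probabilities over all $i\in\mathcal U$ and all batches. Let $\Omega$ be this sum over all pairs.

The *good event* is that all of the following hold.

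- **(E1)** Every estimate formed by the algorithm is accurate.
- **(E2)** In each scan for an interval of length $\ell$, every pair with $\ell\mu(i)\ge\lambda$ is admitted to a batch whose test length $\ell'$ satisfies $\ell'\mu(i)\ge\ell\tilde\mu(i)$.
- **(E3)** In each scan, the pool meets the violator set $\mathcal U$ of every possible record for which $\omega(\mathcal U)>4S\lambda$.
- **(E4)** Each pool has at most $2\Omega+\lambda$ entries, each admission window contains at most $2m+\lambda$ transitions, and at most $T$ transitions are read.

Each individual requirement fails with conditional probability at most $6e^{-\lambda}$. For (E1), this is Lemma 1.

For (E2), the fixed groups suffice when $\mu(i)\le1/N$. Otherwise, take the least power of two $B\ge\max\{1,\lambda/(m\mu(i))\}$. Then $B\le\ell$ and $\mu(i)/B\ge\tilde\mu(i)$. The $B$ batches all miss $i$ with probability $\exp(-\mu(i)\min\{Bm,\ell\})\le e^{-\lambda}$.

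For (E3), the entries of a record are multiples of $H/L^2$, so there are at most $(L^2+1)^{3S}\le e^{3S\lambda}$ possible records. The pool misses a fixed set $\mathcal U$ with probability at most $e^{-\omega(\mathcal U)}$. A union bound gives failure probability at most $e^{-\lambda}$ per scan.

For (E4), use the bound on counts. The windows belonging to an interval of length $\ell$ have total length at most $\ell(3\log_2\ell+4)\le7\lambda\ell$. All windows therefore have total length at most $7\lambda^3L$, and $14\lambda^3L+\lambda\le T$.

There are at most $T$ scans, $NT$ batches per scan, $N\rho\le NT$ estimates per batch, and $T$ tracking windows. This makes at most $7N^2T^3$ requirements. The good event thus has probability at least $1-42N^2T^3e^{-\lambda}\ge1-\delta$. We assume it from now on.

#### Pooled pairs are not violators

**Lemma 2.** *At all times, $V\le v_\pi\le v_*$. No pair in the pool of an interval is a violator of that interval's record.*

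*Proof.* By (E1), the base term is at most $q_{V_I^-}(i)$, and each increment term is at most $\gamma\mathbb E_iy(s')$. Hence $Q_t(i)\le q_{V_t}(i)\le H$.

The inequality $V(s)\le q_V(s,\pi(s))$ holds initially. Update (2) preserves it, because $q_V$ is monotone in $V$. Iterating this inequality gives $V\le v_\pi$.

Now let $i=(s,a)$ be in the pool of $I$, and put $\ell=|I|$ and $r=\mathrm{rad}(w_I(i),\ell\mu(i))$. We may assume $\mu(i)>0$. Since $V_{t+1}(s)\ge Q_t(i)$, averaging over $t\in I$ and telescoping gives

$$\mathrm{Adv}_{\bar V_I}(i)\le\frac H\ell+\frac1\ell\sum_{t\in I}\big(q_{V_t}(i)-Q_t(i)\big).\tag{3}$$

By Lemma 1, each stored term, before rounding, falls short of its target by at most $240$ times the radius $\mathrm{rad}(w,n)$ of its own estimate. This includes unavailable estimates, whose shortfall is at most $H$.

*Base term.* We have $X_{V_I^-}^2\le2X_I^2+2\big(y_I(s)^2+y_I(s')^2\big)\le2W_I$. The shortfall is therefore at most $240\sqrt2\,r\le340r$.

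*Increment terms.* Consider a block of length $2^l$ with target $D=\gamma\mathbb E_iy(s')$, and put $n_l=2^l\mu(i)$. The second moment of $\gamma y(s')$ is at most $HD$, and the stored term is nonnegative. Its shortfall is therefore at most

$$\min\Big\{D,\ 240\sqrt{\lambda HD/n_l}+240\lambda H/n_l\Big\}\le256\sqrt{\lambda HD/n_l}.$$

There are $\ell/2^l$ blocks of this length, and each is used at no more than $2^l$ steps. Their targets sum to $\gamma\mathbb E_iy_I(s')\le w_I(i)/H$. By Cauchy–Schwarz, they contribute at most

$$\frac{2^l}{\ell}\cdot256\sqrt{\frac{\ell}{2^l}\cdot\frac{\lambda w_I(i)}{2^l\mu(i)}}\le256r$$

to (3). There are at most $\lambda$ block lengths.

Rounding and the term $H/\ell$ add at most $(\lambda+2)H/\ell\le3r$. The right side of (3) is thus at most $(343+256\lambda)r\le c_1\lambda r$. ∎

#### Pools remain small

**Lemma 3.** *Every pool has $O(S\lambda^5)$ entries, and the algorithm uses at most $M$ bits.*

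*Proof.* Fix a parent with children $I_0,\dots,I_{\rho-1}$. Let $\omega_k$ and $\Omega_k$ refer to the scan for $I_k$. The first scan produces no flags, so $\Omega_0\le N^2T2^{-\lambda}\le1$.

Given the records of the earlier siblings, $\omega_k$ and $\omega_{k+1}$ are expectations over windows with the same distribution. We may therefore evaluate both on one fresh copy of those windows. The only difference is the additional test against $I_k$.

That test at most doubles any selection probability, and changes nothing unless it produces a flag. Let $\mathcal U$ be the set of violators of the record of $I_k$. By (F1), a pair outside $\mathcal U$ receives this flag with probability at most $6e^{-\lambda}$ per batch. Consequently,

$$\Omega_{k+1}\le\Omega_k+\omega_k(\mathcal U)+6N^2Te^{-\lambda}.$$

By Lemma 2, the pool of $I_k$ misses $\mathcal U$, so (E3) gives $\omega_k(\mathcal U)\le4S\lambda$. It follows that $\Omega_k\le5\rho S\lambda$ for all $k$, and (E4) bounds the pool size.

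Rewards are binary and all tables lie on a grid. Each estimate can therefore be computed exactly from $O(1)$ integer counters of $O(\lambda)$ bits. The memory consists of three parts:

- $O(J\rho)$ tables for records, running sums, block starting points and the policy, using $O(S\lambda^6)$ bits;
- $J$ pools with $O(\lambda)$ numbers per entry, using $O(S\lambda^8)$ bits;
- one batch with $O(\rho)$ counters per admitted pair, using $O((m+\lambda)\lambda^5)$ bits.

Loop counters are negligible. The total is at most $M$ when $c_0$, and then $c$, are chosen large enough. ∎

#### Advantages become small

**Lemma 4.** *Fix an epoch and a pair $i$ with $\mu(i)>0$. Suppose that $w_I(i)\le w$ for every interval $I$ in the epoch. Let $\bar V$ be the average table over the epoch, and set $\Gamma=16c_3\lambda^5$. Then*

$$\mathrm{Adv}_{\bar V}(i)\le\Gamma\,\phi\big(L\tilde\mu(i)\big),\qquad\phi(n)=\sqrt{w/n}+Hn^{-3/4}.$$

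*Proof.* Put $n_j=\rho^j\tilde\mu(i)$ and $\theta_j=c_3\lambda\,\mathrm{rad}(w,n_j)$. Call a level-$j$ interval $I$ *bad* if $\mathrm{Adv}_{\bar V_I}(i)>\theta_j$.

Each parent has at most $\lambda$ bad children. To see this, suppose that $\lambda$ bad children have occurred. Then $\theta_j<H$, so $\rho^j\mu(i)\ge\lambda$. By (E2) and (F2), the scan for each later child contains a batch in which $i$ receives at least $\lambda$ flags. The pair therefore joins that child's pool. By Lemma 2, the child is not bad.

Let $E_j$ be the largest positive part of $\mathrm{Adv}_{\bar V_I}(i)$ over level-$j$ intervals. Since the advantage is affine, its value for a parent is the average of its values for the children. Hence

$$E_{j+1}\le\min\{H,\theta_j\}+\frac\lambda\rho E_j\le c_3\lambda^2\phi(n_j)+\tfrac12\rho^{-3/4}E_j .$$

Because $n_0\le1$, we have $E_0\le H\le\Gamma\phi(n_0)$. Also, $\phi(n_j)\le\rho^{3/4}\phi(n_{j+1})$ and $\Gamma=2c_3\lambda^2\rho^{3/4}$. Induction gives $E_j\le\Gamma\phi(n_j)$, and the case $j=J$ is the claim. ∎

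#### From advantages to value error

Put $G=(I-\gamma P)^{-1}$, where $I$ is the identity matrix. Let $n(s)=L\tilde\mu(s,\pi_*(s))$ and $\sigma(s)^2=\mathbb E_{(s,\pi_*(s))}X_{v_*}^2$.

Since $(R+\gamma v_*(s'))^2\le2H+\gamma v_*(s')^2$, we have $\sigma^2\le2H+\gamma Pv_*^2-v_*^2$, with squares taken entrywise. Applying $G$ gives a form of the total-variance bound of Azar et al. (2013):

$$\sum_sd_\nu(s)\sigma(s)^2\le2H.\tag{4}$$

Let $u=v_*-V$ at the start of an epoch, and let $u'$ be the same difference at its end. By Lemma 2, all tables in the epoch lie between $v_*-u$ and $v_*$. For the pair $(s,\pi_*(s))$, Lemma 4 therefore applies with

$$w=2\sigma(s)^2+3Hx(s),\qquad x=u+Pu\in[0,2H]^S .$$

Set $\beta=1/(8\lambda H)$ and $\Gamma'=7\lambda\Gamma^2=O(\lambda^{11})$. The arithmetic–geometric mean inequality gives

$$\Gamma\sqrt{3Hx/n}\le\beta x+6\lambda\Gamma^2H^2/n,\qquad Hn^{-3/4}\le\sqrt{H/n}+H^{3/2}/n .$$

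We also have $\min\{H,\Gamma\phi(n)\}\le4\Gamma H/\sqrt n$, since $w\le8H^2$. Together these show that $\mathrm{Adv}_{\bar V}(s,\pi_*(s))\le\beta x(s)+\zeta(s)$, where

$$\zeta(s)=\min\left\{H,\ \ \Gamma'\left(\frac{\sigma(s)+\sqrt H}{\sqrt{n(s)}}+\frac{H^2}{n(s)}\right),\ \ \frac{\Gamma'H}{\sqrt{n(s)}}\right\}.\tag{5}$$

If $n(s)=0$, we take $\zeta(s)=H$, and the inequality is trivial. Now $u'\le v_*-\bar V=G\,\mathrm{Adv}_{\bar V}(\cdot,\pi_*(\cdot))$, so

$$u'\le G\zeta+\beta G(I+P)u.$$

The matrix $\beta G(I+P)$ is nonnegative, with row sums $2\beta H\le1/2$. The affine map on the right has the fixed point

$$z=\frac1{1-\beta}\sum_{k\ge0}\tilde\gamma^kP^k\zeta,\qquad\tilde\gamma=\frac{\gamma+\beta}{1-\beta}.$$

After $\lambda$ epochs, therefore, $v_*-V\le z+H2^{-\lambda}$.

We remove the enlarged discount factor by truncation, a device also used by Yan et al. (2023). Since $\gamma\ge1/2$, we have $\tilde\gamma\le\gamma(1+4\beta)\le e^{-1/(2H)}$. For $k\le2\lambda H$, this gives $\tilde\gamma^k\le e\gamma^k$. The remaining weights $\tilde\gamma^k$ sum to at most $3He^{-\lambda}$. Using $\zeta\le H$ and $7H^22^{-\lambda}\le1/T$, we obtain

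$$\nu^\top(v_*-V)\le6H\sum_sd_\nu(s)\zeta(s)+1/T.\tag{6}$$

Consider any set of states on which $n(s)\ge L\mu_s/\kappa$ for some $\kappa\ge1$. By (4), the second entry of (5), and Cauchy–Schwarz, these states contribute at most

$$\Gamma'\Big(\sqrt{6K_\nu H^3\kappa/L}+K_\nu H^3\kappa/L\Big)\tag{7}$$

to $H\sum_sd_\nu(s)\zeta(s)$. We apply this in two ways.

First, all states qualify with $\kappa=1+2\lambda N/m$.

Second, the states with $\mu_s\ge2\lambda/m$ qualify with $\kappa=1$. Every other state has $n(s)\ge Lm\mu_s^2/(2\lambda)$. By the third entry of (5), those states contribute at most

$$\Gamma'H^2K_\nu\sqrt{\frac{2\lambda}{Lm}}=\Gamma'\sqrt{\frac{K_\nu H^3}{L}\cdot\frac{2\lambda K_\nu H}{m}}.$$

Use the first bound if $N\le K_\nu H$, and the second otherwise. Finally, substitute $1/L=O(\lambda^7/T)$, $\lambda/m=O(\lambda^6/M)$, $\lambda=O(\Lambda)$ and $1/T\le\xi_\nu$ into (6). This proves Theorem 1. ∎

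### A.2 Proof of Theorem 2

#### The instances

Let

$$S'=S-2,\qquad A'=\min\{A,\lfloor CH/2\rfloor\}\ge2,\qquad N'=S'A',\qquad\eta=200\varepsilon/H,\qquad n=\lceil2\log_2N\rceil .$$

The condition on $\varepsilon$ gives $n\eta\le1/2$.

There are $S'$ start states, and $\nu$ is uniform on them. The other two states, $\top$ and $\bot$, are absorbing, with rewards $1$ and $0$ respectively. An instance is indexed by $\theta\in\{0,1,\dots,A'\}^{S'}$. In start state $s$, action $a\in\{1,\dots,A\}$ gives reward zero. It leads to $\top$ with probability $(1+\eta\mathbf 1\{a=\theta_s\})/2$, and to $\bot$ otherwise.

Give mass $\mu_0=1/(S'CH)$ to each pair $(s,a)$ with $s$ a start state and $a\le A'$. These masses total at most $1/2$. Divide the rest equally between $(\top,1)$ and $(\bot,1)$.

Let $\pi_*$ choose $\theta_s$ at start states where $\theta_s\ne0$, and action $1$ elsewhere. Each start state has occupancy $1/(S'H)=C\mu_0$. The two sampled absorbing pairs each have mass at least $1/4$. Hence $C_\nu\le C$.

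#### A successful learner distinguishes neighboring instances

A nonzero $\theta_s$ raises $v_*(s)$ by $\Delta=\gamma H\eta/2\ge50\varepsilon$. Draw the coordinates of $\theta$ independently, each equal to zero with probability $1/2$ and otherwise uniform on $\{1,\dots,A'\}$.

Let $\mathbb P_\theta$ be the law of the learner's output, and let $\theta^{s\to a}$ be $\theta$ with coordinate $s$ replaced by $a$. Define

$$\tau=\frac1{N'}\sum_{s}\sum_{a=1}^{A'}\mathbb E_\theta\,\mathrm{TV}\big(\mathbb P_{\theta^{s\to0}},\mathbb P_{\theta^{s\to a}}\big).$$

A policy loses $\Delta(1-\pi(\theta_s\mid s))$ at a state with $\theta_s\ne0$. Under $\theta^{s\to0}$, the average of $\pi(a\mid s)$ over $a\le A'$ is at most $1/2$. The expected policy error is therefore at least $\frac\Delta2(\frac12-\tau)$.

For a value table, truncate the error at each state at $\Delta$. The truncated errors relative to the two possible values of $v_*(s)$ sum to at least $\Delta$. The expected truncated error is therefore at least $\frac\Delta2(1-\tau)$.

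In both cases, success with probability $9/10$ bounds this expectation by $\varepsilon+\Delta/10<\Delta/8$. Thus $\tau>1/4$. By Pinsker's and Jensen's inequalities, the corresponding average Kullback–Leibler divergence is at least $1/8$.

Each coordinate is zero with probability $1/2$, independently of the others. It follows that some fixed $\theta$ satisfies

$$\Sigma:=\sum_{(s,a)\in\mathcal I}\mathrm{KL}\big(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{s\to a}}\big)\ge\frac{N'}{16},\qquad\mathcal I=\{(s,a):\theta_s=0,\ a\le A'\}.\tag{8}$$

One transition from the altered pair contributes divergence $-\frac12\ln(1-\eta^2)\le\eta^2$. By data processing, $\Sigma\le N'T\mu_0\eta^2$, and so

$$T\ge\frac1{16\mu_0\eta^2}.\tag{9}$$

#### Memory limits the total divergence

Following Shamir (2014), divide the stream into segments of $\ell=\lfloor n/(4\mu_0)\rfloor\ge n/(8\mu_0)$ transitions, the last possibly shorter. By (9) and $n\eta^2\le1/4$, we have $T\ge\ell$. There are therefore at most $2T/\ell\le16T\mu_0/n$ segments.

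Condition on the learner's coins, the sequence of sampled pairs, and the outcomes of all pairs outside $\mathcal I$. These have the same joint law under every instance in (8). By data processing and the chain rule, $\Sigma$ is at most the sum, over segments and over $i\in\mathcal I$, of the expected divergence of the memory at the end of the segment given the memory at its start. All of these expectations are taken under $\theta$.

Fix a segment and its initial memory. Encode the outcomes $\top,\bot$ as signs $+1,-1$. Under $\theta$, the final memory $Z$ is a function of independent fair signs. Suppose that $n_i$ of these signs belong to pair $i$. The likelihood ratio of alternative $i$ is

$$F_i=\prod_{k=1}^{n_i}(1+\eta Y_{i,k}).$$

*Pairs with $n_i\le n$.* For these pairs, the $F_i$ are independent, have mean one, and satisfy $F_i\ge1-n\eta\ge1/2$. Changing one sign changes $F_i$ by at most $2\eta\sqrt e$. With $\alpha=en\eta^2$, bounded differences gives, for every real vector $x$,

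$$\mathbb E\exp\Big(\sum_ix_i(F_i-1)\Big)\le\exp\big(\alpha\|x\|_2^2/2\big).$$

We now use a standard sub-Gaussian argument (see, e.g., Barnes et al., 2020). Put $g_i(z)=\mathbb E[F_i-1\mid Z=z]$. Restrict the expectation above to the event $Z=z$, apply Jensen's inequality, and take $x=g(z)/\alpha$. This gives

$$\|g(z)\|_2^2\le2\alpha\ln\frac1{\Pr(Z=z)}.$$

Since $Z$ has at most $2^M$ values, averaging yields $\mathbb E\|g(Z)\|_2^2\le2\alpha M\ln2\le4n\eta^2M$.

The divergence of $Z$ for alternative $i$ is $\mathbb E[-\ln(1+g_i(Z))]$. It is at most $\mathbb Eg_i(Z)^2$, because $\mathbb Eg_i(Z)=0$ and $-\ln(1+g)\le-g+g^2$ for $g\ge-1/2$. These pairs therefore contribute at most $4n\eta^2M$ in total.

*Pairs with $n_i>n$.* Each contributes at most $n_i\eta^2$. Before conditioning, $n_i$ is binomial with mean at most $n/4$, so

$$\mathbb E\big[n_i\mathbf 1\{n_i>n\}\big]\le n2^{-n}\,\mathbb E2^{n_i}\le n2^{-n}e^{n/4}\le n/N.$$

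Their expected total contribution is at most $n\eta^2$.

Each segment thus contributes at most $5n\eta^2M$, and $\Sigma\le80T\mu_0\eta^2M$. Together with (8) and (9), this gives

$$T\ge\frac1{\mu_0\eta^2}\max\left\{\frac1{16},\ \frac{N'}{1280M}\right\}.$$

Substituting $1/\mu_0\ge SCH/3$, $N'\ge\min\{SA,SCH\}/12$ and $\eta=200\varepsilon/H$ proves Theorem 2. ∎
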